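\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rin}{\mathcal{R}_{\rm in}}
\newcommand{\Rout}{\mathcal{R}_{\rm out}}
\newcommand{\RBT}{\mathcal{R}_{\rm BT}}
\newcommand{\RY}{\mathcal{R}_{\rm YYO}}
\allowdisplaybreaks

\begin{document}

\title{The CEO Problem with Privacy Constraints: A Tighter Outer Bound and the Suboptimality of Layered Berger--Tung Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-agent CEO problem in which an eavesdropper with side information taps one of the links. For finite alphabets and a general distortion measure, we derive an outer bound on the rate-distortion-leakage region that lies inside the outer bounds of Yachongka, Yagi, and Ochiai, strictly so under mild conditions. Under log-loss, it differs from the known inner bound only in the leakage rates, each by at most a one-way secret-key capacity. When these two capacities vanish, we obtain the whole region under log-loss, and the leakage-distortion region under every distortion measure. We then prove that no outer bound can match the known inner bound in general. If the agents' observation noise is small enough, that inner bound is strictly suboptimal in two settings: under log-loss, for every nonconstant finite source whose eavesdropper channel has positive entries and distinct rows; and under quadratic distortion or log-loss, for the scalar Gaussian model at every positive eavesdropper signal-to-noise ratio. With noiseless agents and growing alphabets, the inner bound overestimates a leakage rate by an unbounded factor.
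\end{abstract}

\begin{IEEEkeywords}
CEO problem, logarithmic loss, multiple descriptions, outer bound, privacy leakage, side information.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the Chief Executive Officer (CEO) problem \cite{bzv}, agents separately compress noisy observations of a hidden source, and a decoder estimates the source from their messages. If the links are public, as in a wireless sensor network, each message may also inform an eavesdropper (Eve), who can combine it with her own side information (SI). The achievable combinations of compression rates, leakage rates, and distortion form the rate-distortion-leakage region.

\subsection{Related Works}
Without Eve, the region is known for the quadratic Gaussian problem \cite{oohama,ptr} and, by the work of Courtade and Weissman \cite{cw}, for finite alphabets under logarithmic loss (log-loss). Wagner and Anantharam \cite{wa} strengthened the Berger--Tung outer bound by conditioning on a variable that makes the observations independent. Wagner, Kelly, and Altu\u{g} \cite{wka} showed that Berger--Tung coding can be suboptimal for sources with a common or nearly common component; see also \cite{sp}.

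Villard and Piantanida \cite{vp} studied lossy coding with one tapped link and solved the case of uncoded SI at the decoder. Naghibi, Salimi, and Skoglund \cite{nss} treated the CEO problem in which Eve may tap either link. They gave an outer bound and an inner bound based on two-layer Berger--Tung coding. They also solved some one-helper cases and the quadratic Gaussian case without SI at Eve. Yachongka, Yagi, and Ochiai \cite{yyo} formulated the problem in terms of leakage. They proved an outer bound for general distortion measures and another for log-loss, and found the log-loss region when Eve has no SI. For a related model, in which the joint leakage to the decoder is constrained, Yachongka and Chou \cite{yc} found the region when the encoders' data and the SI are mutually independent.

\subsection{Motivations}
Two difficulties remain when Eve has SI. First, the existing converses say little about leakage. The leakage constraints of the general outer bounds \cite[Theorem 3]{yyo} and \cite[Theorem 2]{nss} can always be met by constant auxiliary variables (Remark \ref{rem:old}). The log-loss bounds are shown in \cite[Corollary 1]{yyo} to agree only at distortions that require no communication.

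Second, it has been unclear whether the inner bound is the right target. The first open problem of \cite{yyo} asks for the region with SI at Eve under quadratic distortion and log-loss, and proposes to find an outer bound that matches the inner bound. We find such an outer bound for a class of sources, and show that none exists in general for either measure.

\subsection{Main Contributions}
\begin{itemize}
\item For finite alphabets and a general distortion measure, we give an outer bound (Theorem \ref{th:out}) that improves both \cite[Theorem 3]{yyo} and \cite[Proposition 4]{yyo}. Its auxiliary variables have the same factorization as those of the inner bound.
\item We bound the remaining gap by two one-way secret-key capacities. When they vanish, we obtain the leakage-distortion region for every distortion measure (Theorem \ref{th:ld}) and the full region for log-loss (Theorem \ref{th:gap}). Theorem \ref{th:gap} also contains the tightness result \cite[Theorem 4]{yyo} for the model without SI.
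\item We show that multiple-description coding beats the inner bound when the agents' noise is small enough. This holds for finite sources under log-loss if Eve's channel has positive entries and distinct rows (Theorem \ref{th:disc}), and for the scalar Gaussian model under quadratic distortion and log-loss (Theorem \ref{th:gauss}). For noiseless agents, no constant factor bounds the loss (Theorem \ref{th:unb}).
\end{itemize}
We do not determine the region for all sources.

Throughout, $k\in\{1,2\}$ and $k'=3-k$. We write $A_k^{t}=(A_{k,1},\dots,A_{k,t})$ and $A_{k,t}^n=(A_{k,t},\dots,A_{k,n})$, and $X^{n\setminus t}$ is $X^n$ without its $t$-th letter. The all-one vector is $\mathbf 1$, binary entropy is $h_b$, and differential entropy is $h$. Logarithms have base two unless stated otherwise.

Section \ref{sec:model} gives the model and the earlier bounds. Sections \ref{sec:gen} and \ref{sec:ll} treat general distortion and log-loss. Section \ref{sec:sub} shows that the inner bound is suboptimal, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

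\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
A \emph{source} is a law $P=P_XP_{Y_1|X}P_{Y_2|X}P_{Z|X}$, and $(X^n,Y_1^n,Y_2^n,Z^n)$ consists of $n$ independent draws from it. Agent $k$ sends $J_k=f_k(Y_k^n)\in\mathcal J_k$. The decoder outputs $\hat X^n=g(J_1,J_2)$. Eve observes $Z^n$ and one of the messages.

Except in the Gaussian model of Section \ref{sec:gauss}, the source alphabets are finite. The distortion measure is then either a function $d:\mathcal X\times\hat{\mathcal X}\to\mathbb R_+$ with $\hat{\mathcal X}$ finite, or the log-loss $d(x,\hat x)=-\log\hat x(x)$, where $\hat x$ is a distribution on $\mathcal X$.

\subsection{Problem Formulation}
\begin{Definition}\label{def:ach}
A tuple $(R_1,R_2,L_1,L_2,D)\in\mathbb R_+^5$ is achievable if, for each $\delta>0$ and all large $n$, some code satisfies, for both $k$,
\begin{align}
\log|\mathcal J_k|\le n(R_k+\delta),\qquad
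I(X^n;J_k|Z^n)\le n(L_k+\delta),\qquad
\sum_{t=1}^n\E[d(X_t,\hat X_t)]\le n(D+\delta).\label{ach}
\end{align}
The region $\cR$ is the closure of the set of achievable tuples. Its projection on $(L_1,L_2,D)$ is the leakage-distortion region.
\end{Definition}

\subsection{Relation to Previous Works}
We use auxiliary variables with joint law
\begin{align}
P_Q\,P_XP_{Z|X}\prod_{k=1}^2P_{Y_k|X}P_{U_k|Y_kQ}P_{V_k|U_kQ}\label{fact}
\end{align}
and a reproduction $\hat X=\hat X(U_1,U_2,Q)$. Cardinality limits are given in \cite{nss,yyo} as causing no loss, so we allow arbitrary finite auxiliary alphabets in all regions. We abbreviate
\begin{align*}
r_k=I(Y_k;U_k|X,Q),\quad i_k=I(X;U_k|Q),\quad i_{12}=I(X;U_1,U_2|Q),\quad \ell_k=I(X;U_k|Z,Q).
\end{align*}
In this paper, ``the inner bound'' means the following region.

\begin{Theorem}[{\cite[Theorem 1]{nss}, in the form of \cite[Theorem 2 and Proposition 3]{yyo}}]\label{th:in}
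Let $\Rin$ be the closure of the set of tuples in $\mathbb R_+^5$ that satisfy, for some law \eqref{fact}, some $\hat X$, and both $k$,
\begin{align}
R_k&\ge I(Y_k;U_k|U_{k'},Q),\qquad R_1+R_2\ge I(Y_1,Y_2;U_1,U_2|Q),\label{in1}\\
L_k&\ge I(X;U_k|U_{k'},Q)+I(V_k;U_{k'}|Q)-I(Z;V_k|Q),\label{in2}\\
L_1+L_2&\ge i_{12}+I(V_1;V_2|Q)-I(Z;V_1|Q)-I(Z;V_2|Q),\label{in3}\\
R_{k'}+L_k&\ge I(X,Y_{k'};U_1,U_2|Q)-I(Z;V_k|Q),\label{in4}
\end{align}
and $D\ge\E[d(X,\hat X)]$. Then $\Rin\subseteq\cR$.
\end{Theorem}
The set $\Rin$ is convex, because of $Q$, and is preserved when any coordinate is increased.

\begin{Remark}\label{rem:old}
Let $\RBT$ be the set of tuples in $\mathbb R_+^5$ for which $(R_1,R_2,D)$ lies in the closed Berger--Tung outer bound. That bound consists of \eqref{in1} and the distortion constraint, with only the chains $U_k-Y_k-X-(Y_{k'},Z)$ imposed given $Q$. The outer bound of \cite[Theorem 3]{yyo} equals $\RBT$. Indeed, $V_1,V_2$ appear only in its constraints on leakage. When they are constant, those constraints reduce to $L_k\ge0$ and $R_{k'}+L_k\ge I(Y_{k'};U_{k'}|U_k,Q)$, which are redundant. The same choice removes the secrecy constraints of \cite[Theorem 2]{nss}.
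\end{Remark}

\section{Outer Bound for General Distortion Measure}\label{sec:gen}
Fix functions $A_1,A_2$ of $X$ such that $Y_k-A_k-X$ is a Markov chain. Thus $A_k$ is the part of the source that agent $k$ measures, and $A_k=X$ is always allowed. Define
\begin{align}
\kappa_k=\sup_{W-S-Y_k-(X,Z)}\big\{I(S;A_{k'}|W)-I(S;Z|W)\big\},\label{kappa}
\end{align}
where $W,S$ have finite alphabets. This is the one-way secret-key capacity from a holder of $Y_k$ to a holder of $A_{k'}$ against Eve \cite{ac}. The chain rule gives $0\le\kappa_k\le I(Y_k;A_{k'}|Z)$.

\begin{Theorem}\label{th:out}
Let $\Rout$ be the closure of the set of tuples in $\RBT$ that satisfy, for some law \eqref{fact}, some $\hat X$, and both $k$,
\begin{align}
R_k&\ge I(X;V_k)+I(Y_k;U_k|X,Q),\label{o1}\\
L_k&\ge I(X;V_k|Z),\label{o2}\\
L_k&\ge I(X;U_k|Z,Q)-\kappa_k,\label{o3}\\
I(X;\hat X)&\le I(X;V_1)+I(X;V_2),\label{o4}
\end{align}
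and $D\ge\E[d(X,\hat X)]$. For every finite source and distortion measure, $\cR\subseteq\Rout$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:out}. We place the past of $A_1$ and the future of $A_2$ in $Q$, a choice borrowed from two-way source coding \cite{kaspi}. This makes the messages conditionally independent, as $X^{n\setminus t}$ does in \cite{wa,cw,yyo}, but it can reveal much less about each of them. The leakage is then evaluated by the Csisz\'ar sum identity, as is done for one tapped link in \cite{vp}.
\end{proof}

The terms containing $V_k$ are not conditioned on $Q$. Constraint \eqref{o4} ties them to the reproduction, so constant $V_1,V_2$ are no longer available at nontrivial distortions. Let $R_X(D)$ be the rate-distortion function of $X$, and put $\epsilon_Z=\sum_z\min_xP_{Z|X}(z|x)$.

\begin{Corollary}\label{cor:strict}
Every tuple in $\Rout$ satisfies $L_1+L_2\ge\epsilon_ZR_X(D)$. Hence $\Rout$ is strictly smaller than the bound of \cite[Theorem 3]{yyo} whenever $\epsilon_Z>0$ and some distortion $D<\min_{\hat x}\E[d(X,\hat x)]$ is achievable.
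\end{Corollary}
\begin{proof}
Eve's channel is a degraded version of an erasure channel with erasure probability $\epsilon_Z$. Therefore $I(X;V_k|Z)=I(X;V_k)-I(Z;V_k)\ge\epsilon_ZI(X;V_k)$. Now apply \eqref{o2}, \eqref{o4}, and the continuity of $R_X$. For the stated $D$ we have $R_X(D)>0$, while $\RBT$ allows $L_1=L_2=0$.
\end{proof}

\begin{Theorem}\label{th:ld}
For a finite source and any distortion measure, let $\mathcal L$ be the closure of the set of triples with
\[
L_1\ge I(X;U_1|Z,Q),\qquad L_2\ge I(X;U_2|Z,Q),\qquad D\ge\E[d(X,\hat X)]
\]
for some law \eqref{fact} and some $\hat X$. Every triple in $\mathcal L$ is achievable at the rates $R_k=H(Y_k)$. Every tuple in $\cR$ satisfies $(L_1+\kappa_1,L_2+\kappa_2,D)\in\mathcal L$. In particular, $\mathcal L$ is the leakage-distortion region if $\kappa_1=\kappa_2=0$.
\end{Theorem}
\begin{proof}
The converse is \eqref{o3}. Achievability follows from Lemma \ref{lem:corner} in Appendix \ref{app:gap}, whose rates are at most $i_k+r_k=I(Y_k;U_k|Q)\le H(Y_k)$.
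\end{proof}

\begin{Remark}\label{rem:ex}
By data processing, $\kappa_k=0$ if $P_{A_{k'}|A_k}$ is a degraded version of $P_{Z|A_k}$. It is also enough that $P_{Z|A_k}$ be the less noisy of the two. Thus $\kappa_1=\kappa_2=0$, for arbitrary measurement channels $P_{Y_k|A_k}$, in each of these cases:
\begin{itemize}
\item[(a)] $A_1-Z-A_2$ is a Markov chain.
\item[(b)] $A_1$ and $A_2$ are independent, and Eve's channel is arbitrary.
\item[(c)] $X=(A_1,A_2)$ consists of uniform bits that differ with probability $p$, and Eve sees both through independent binary symmetric channels with crossover probability $e\le p\le1/2$.
\end{itemize}
In contrast, if $A_1=A_2=X$, then $\kappa_k=I(Y_k;X|Z)$ and \eqref{o3} is redundant.
\end{Remark}

\section{Statement of Results for Log-Loss Distortion Measure}\label{sec:ll}
\subsection{Comparison With the Earlier Outer Bound}
Under log-loss, $\E[d(X,\hat X)]\ge H(X|\hat X)$. Put $x_k=I(X;V_k)$. Data processing and the constraints of Theorem \ref{th:out} give
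\begin{align}
x_k\le i_k,\qquad H(X)-D\le\min\{x_1+x_2,\ i_{12}\}.\label{ll}
\end{align}
The outer bound of \cite[Proposition 4]{yyo}, which we denote by $\RY$, is the closure of the set of tuples in $\mathbb R_+^5$ that satisfy, for some law \eqref{fact} and both $k$,
\begin{align*}
R_k&\ge r_k+H(X|U_{k'},Q)-D,\qquad R_1+R_2\ge r_1+r_2+H(X)-D,\\
L_k&\ge H(X|U_{k'},Q)-D+I(V_k;U_{k'}|Q)-I(V_1;V_2|Q)-I(Z;V_k|Q),\\
L_1+L_2&\ge H(X)-D-I(Z;V_1|Q)-I(Z;V_2|Q),\\
R_{k'}+L_k&\ge r_{k'}+H(X)-D-I(Z;V_k|Q),\qquad D\ge H(X|U_1,U_2,Q).
\end{align*}

\begin{Proposition}
Under log-loss, $\Rout\subseteq\RY$. The inclusion is strict if $\epsilon_Z>0$ and $I(Y_k;Z)>0$ for some $k$.
\end{Proposition}
\begin{proof}
By \eqref{ll}, $x_1+x_2\ge H(X)-D$, $x_k\ge H(X|U_{k'},Q)-D$, and $D\ge H(X|U_1,U_2,Q)$. By \eqref{o1} and \eqref{o2}, $R_k\ge x_k+r_k$ and $L_k\ge x_k-I(Z;U_k|Q)$. Sums of these inequalities give all constraints of $\RY$ with $V_k$ replaced by $U_k$.

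Suppose that $I(Y_1;Z)>0$. Take $U_1=V_1=Y_1$ and let the other auxiliary variables be constant. Then $\RY$ contains a tuple with large rates, $L_1=L_2=0$, and $D=H(X)-I(Y_1;Z)$. Corollary \ref{cor:strict} excludes this tuple from $\Rout$.
\end{proof}

\subsection{Tight Bound for a Class of Discrete Sources With SI at Eve}
\begin{Theorem}\label{th:gap}
Consider a finite source under log-loss, and let $g_k=\min\{\kappa_k,I(Y_k;Z)\}$. Then
\[
(R_1,R_2,L_1,L_2,D)\in\Rout\quad\Longrightarrow\quad(R_1,R_2,L_1+g_1,L_2+g_2,D)\in\Rin.
\]
Hence $\cR=\Rin=\Rout$ if $g_1=g_2=0$. If $\kappa_1=\kappa_2=0$, then $\cR$ is the closure of the set of tuples with
\begin{align}
\begin{aligned}
R_k&\ge I(Y_k;U_k|U_{k'},Q),& R_1+R_2&\ge I(Y_1,Y_2;U_1,U_2|Q),\\
L_k&\ge I(X;U_k|Z,Q),& D&\ge H(X|U_1,U_2,Q)
\end{aligned}\label{exact}
\end{align}
for some law \eqref{fact} with $|\mathcal U_k|\le|\mathcal Y_k|+3$ and $|\mathcal Q|\le8$.
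\end{Theorem}
\begin{proof}
See Appendix \ref{app:gap}. We adapt the time-sharing argument of \cite{cw}, in which each agent is silent for part of the block.
\end{proof}

A constant $Z$ gives $g_1=g_2=0$, which recovers the tightness of the inner bound proved in \cite[Theorem 4]{yyo}. The theorem also covers all sources in Remark \ref{rem:ex}, and the mixed case $\kappa_1=I(Y_2;Z)=0$, at every distortion.

\section{Suboptimality of the Inner Bound}\label{sec:sub}
Suppose that both agents know $X^n$. Then the leakage on link $k$ equals $H(J_k)-I(Z^n;J_k)$. A good code at the minimum sum rate therefore needs messages that are nearly independent of each other, while each is correlated with $Z^n$.

The inner bound obtains independence by random binning. If the first description is at least as informative as $Z^n$, binning the second also destroys its correlation with $Z^n$, and we get $L_2=R_2$. A multiple-description code \cite{egc} can keep that correlation. The use of such codes by agents with a common observation is due to Chen and Berger \cite{cb}. The passage to nearly common observations by continuity follows \cite{wka}.

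\subsection{Discrete Sources}
Let $\Rin^{(m)}$ be the inner bound applied to blocks of $m$ letters with the summed distortion, and divided by $m$. Thus $\Rin^{(1)}=\Rin$.

\begin{Theorem}\label{th:disc}
Let $P$ be a finite source with $H(X|Y_1)=H(X|Y_2)=0<H(X)$. Suppose that the rows $P_{Z|X}(\cdot|x)$, for $x$ in the support of $P_X$, are distinct and have positive entries. For each $m\ge1$, the strict inclusion $\Rin^{(m)}\subsetneq\cR$ holds under log-loss for $P$ and for every sufficiently close source on the same alphabets. The required closeness may depend on $m$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:disc}.
\end{proof}

In particular, the failure persists for sources with full support. Both behaviors occur in the family of Remark \ref{rem:ex}(c), with $Y_k=A_k$ and a fixed $e\in(0,1/2)$. The inner bound is tight for $e\le p\le1/2$, and is not tight for all small enough $p$.

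\begin{Theorem}\label{th:unb}
For every $K>0$ there are a finite source with $Y_1=Y_2=X$ and a tuple $(R_1,R_2,L_1,L_2,0)$, achievable under log-loss, such that $(R_1,R_2,L_1,L_2',0)\in\Rin$ implies $L_2'\ge K(L_2+1)$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:unb}. The source is uniform and Eve's channel is $q$-ary symmetric, with $q$ large.
\end{proof}

The loss is visible already for a uniform bit $X=Y_1=Y_2$. Let Eve's channel be binary symmetric with crossover probability $p=h_b^{-1}(1/2)\approx0.110$. Take $R_1=R_2=1/2$, $L_1=h_b(2p(1-p))-1/2$, and $D=0$. The inner bound requires $L_2\ge1/2$, but $L_2=1/2-p\approx0.390$ is achievable. This is also proved in Appendix \ref{app:unb}.

\subsection{Gaussian Sources}\label{sec:gauss}
Let $Y_k=X+\sigma_kN_k$ and $Z=\sqrt sX+N$, where $X,N_1,N_2,N$ are independent standard Gaussian variables. Under log-loss, reproductions are densities and $D$ may be negative. Here $\Rin$ is evaluated over all auxiliary variables of the form \eqref{fact}, whether discrete, Gaussian, or otherwise.

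\begin{Theorem}\label{th:gauss}
Let $s>0$, $D_1=1/(1+s)$, $0<D_0<D_1$, and $D_2=1+D_0-D_1$. Define $\mathbf r=(R_1,R_2,L_1,L_2,D)$ by
\[
R_1=\frac12\log\frac1{D_1},\qquad R_2=\frac12\log\frac{D_1}{D_0},\qquad L_k=R_k-\frac12\log\frac{1+s}{1+sD_k},
\]
with $D=D_0$ for quadratic distortion and $D=\frac12\log(2\pi eD_0)$ for log-loss. There are $\delta,\sigma_0>0$ such that $\mathbf r+\delta\mathbf 1\in\cR\setminus\Rin$ whenever $0\le\sigma_1,\sigma_2\le\sigma_0$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:gauss}. The main step is a stability argument that excludes non-Gaussian auxiliary variables.
\end{proof}

The condition $D_0<D_1$ says that the decoder must estimate $X$ better than Eve can from $Z$ alone. For example, take $s=1$, $D_0=1/4$, and $\sigma_1=\sigma_2=0$. Then $R_1=R_2=1/2$ and $L_1=\frac12\log\frac32$. The proof achieves $L_2=\frac12\log\frac74\approx0.404$, where the inner bound requires $L_2\ge1/2$.

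\section{Conclusions and Open Problems}\label{sec:con}
We tightened the outer bounds for the CEO problem with privacy constraints and found the log-loss region of finite sources with $g_1=g_2=0$. We also showed that the matching converse sought in \cite{yyo} does not exist in general, under either quadratic distortion or log-loss. Several questions remain.
\begin{itemize}
\item The exact region is unknown even in the noiseless binary example of Section \ref{sec:sub}.
\item The noise thresholds in Theorems \ref{th:disc} and \ref{th:gauss} come from continuity and are not explicit.
\item We have no cardinality bounds for $\Rout$ for general sources.
\item With three or more agents, the past and future used in Theorem \ref{th:out} no longer separate all the observations, so another construction is needed.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{th:out}}\label{app:out}
Take an achievable tuple $\mathbf r$ and a code satisfying \eqref{ach}. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $X,Y_k,Z,A_k,\hat X$ denote the letters at time $T$. With $Q_t=(A_1^{t-1},A_{2,t+1}^n)$, set
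\[
Q=(T,Q_T),\qquad U_k=J_k,\qquad V_1=(J_1,T,A_1^{T-1}),\qquad V_2=(J_2,T,A_{2,T+1}^n).
\]
Then $Q$ is independent of $(X,Y_1,Y_2,Z)$. Also, $V_k$ is a function of $(U_k,Q)$, and $\hat X$ is a function of $(U_1,U_2,Q)$.

The variables $Y_1,Y_2$ are independent given $A_1$, and also given $A_2$. Condition on $Q_t$ and on all source letters at time $t$. Then $Y_1^{n\setminus t}$ and $Y_2^{n\setminus t}$ are independent, with laws that depend only on $Q_t$. Hence $J_1,J_2$ are conditionally independent, and the conditional law of $J_k$ depends only on $(Y_{k,t},Q_t)$. This proves \eqref{fact}.

We prove \eqref{o1}--\eqref{o3} for $k=1$. For $k=2$, exchange the agents and reverse time.

\medskip\noindent\emph{i) Analysis of the Compression Rate:} Since $J_1-A_1^n-X^n$ and $V_1-A_1-X$,
\begin{align}
I(X^n;J_1)=I(A_1^n;J_1)=\sum_tI(A_{1,t};J_1,A_1^{t-1})=nI(X;V_1).\label{xj}
\end{align}
The letters of $Y_1^n$ are independent given $X^n$, and $Q_t$ is a function of $X^{n\setminus t}$. Thus
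\[
H(J_1|X^n)=I(Y_1^n;J_1|X^n)\ge\sum_tI(Y_{1,t};J_1,X^{n\setminus t}|X_t)\ge\sum_tI(Y_{1,t};J_1,Q_t|X_t)=nr_1.
\]
Adding the two relations gives $\log|\mathcal J_1|\ge H(J_1)\ge n(I(X;V_1)+r_1)$.

\medskip\noindent\emph{ii) Analysis of the Privacy-Leakage Rate:} Generate $\tilde Z_i$ from $A_{1,i}$ through $P_{Z|A_1}$, using fresh randomness. Since $Y_1-A_1-Z$, the pairs $(Y_{1,i},\tilde Z_i)$ and $(Y_{1,i},Z_i)$ have the same law. We may therefore replace $Z^{t-1}$ by $\tilde Z^{t-1}$ in any expression whose other arguments are $J_1$ and source letters at times $t,\dots,n$. In particular,
\[
I(Z^n;J_1)=\sum_tI(Z_t;J_1,\tilde Z^{t-1})\le\sum_tI(Z_t;J_1,A_1^{t-1})=nI(Z;V_1).
\]
Subtracting this from \eqref{xj} gives $I(X^n;J_1|Z^n)\ge nI(X;V_1|Z)$.

Next put $S=(U_1,Q)$ and $W=(J_1,T,\tilde Z^{T-1},A_{2,T+1}^n)$. Then $W-S-Y_1-(X,Z)$. Because the source is memoryless,
\[
I(J_1;Z^t,A_{2,t+1}^n)-I(J_1;Z^{t-1},A_{2,t}^n)
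=I(J_1,Z^{t-1},A_{2,t+1}^n;Z_t)-I(J_1,Z^{t-1},A_{2,t+1}^n;A_{2,t}).
\]
The same identity holds with $A_1$ in place of $Z$. Summing both over $t$ gives
\begin{align*}
I(J_1;Z^n)-I(J_1;A_2^n)&=n[I(W;Z)-I(W;A_2)],\\
I(J_1;A_1^n)-I(J_1;A_2^n)&=n[I(S;A_1)-I(S;A_2)].
\end{align*}
Subtract the first line from the second and use $I(S;A_1)=I(S;X)$. We obtain
\[
\tfrac1nI(X^n;J_1|Z^n)=I(S;X)-I(S;Z)-\big[I(S;A_2|W)-I(S;Z|W)\big]\ge\ell_1-\kappa_1.
\]

\medskip\noindent\emph{iii) Analysis of the Distortion:} The average distortion of the code is $\E[d(X,\hat X)]$. By $J_1-X^n-J_2$ and \eqref{xj},
\[
nI(X;\hat X)\le\sum_tI(X_t;J_1,J_2)\le I(X^n;J_1,J_2)\le\sum_kI(X^n;J_k)=n\sum_kI(X;V_k).
\]
Thus $\mathbf r+\delta\mathbf 1$ satisfies all the displayed constraints of the theorem. It lies in $\RBT$ because it is achievable. Letting $\delta\downarrow0$ finishes the proof.\qed

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}
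We first record some corner points of the inner bound; compare \cite[Tables I and II]{nss}.

\begin{Lemma}\label{lem:corner}
Fix $(Q,U_1,U_2)$ as in \eqref{fact} and a reproduction $\hat X$. Let $y$ be $(i_1,i_{12}-i_1)$ or $(i_{12}-i_2,i_2)$. For any choices $L_k\in\{y_k,\ell_k\}$,
\[
(y_1+r_1,\ y_2+r_2,\ L_1,\ L_2,\ \E[d(X,\hat X)])\in\Rin.
\]
\end{Lemma}
\begin{proof}
For the choice $\ell_k$, take $V_k=U_k$ and $e_k=1$. For the choice $y_k$, take $V_k$ constant and $e_k=0$. Put $c=I(U_1;U_2|Q)=i_1+i_2-i_{12}$ and $\tilde L_k=L_k+e_k(i_k-\ell_k)$. Constraints \eqref{in1}--\eqref{in4} become
\begin{align}
\begin{gathered}
R_k\ge r_k+i_k-c,\qquad R_1+R_2\ge r_1+r_2+i_{12},\qquad \tilde L_k\ge i_k-(1-e_k)c,\\
\tilde L_1+\tilde L_2\ge i_{12}+e_1e_2c,\qquad R_{k'}+\tilde L_k\ge r_{k'}+i_{12}.
\end{gathered}\label{simple}
\end{align}
Here $\tilde L_k=i_k$ if $e_k=1$, and $\tilde L_k=y_k$ if $e_k=0$. All the inequalities follow from $i_k-c\le y_k\le i_k$ and $y_1+y_2=i_{12}$.
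\end{proof}

Now take a tuple that satisfies the constraints of Theorem \ref{th:out} under log-loss. Since $\max\{i_1,i_2\}\le i_{12}\le i_1+i_2$, the polygon
\[
\Pi=\{y\in\mathbb R_+^2:y_1\le i_1,\ y_2\le i_2,\ y_1+y_2\le i_{12}\}
\]
is the convex hull of $(0,0)$, $(i_1,0)$, $(0,i_2)$, and the two points in Lemma \ref{lem:corner}. Let $\lambda_k(y)=\ell_k$ if $g_k=\kappa_k$, and let $\lambda_k(y)=y_k$ otherwise. Define the affine map
\[
\mathbf t(y)=\big(y_1+r_1,\ y_2+r_2,\ \lambda_1(y),\ \lambda_2(y),\ H(X)-y_1-y_2\big).
\]
At the two points in the lemma, $\mathbf t(y)\in\Rin$, by taking $\hat X$ to be the posterior of $X$. At the other three points, apply the lemma after replacing one or both of $U_1,U_2$ by constants. This gives a tuple of $\Rin$ that is coordinatewise at most $\mathbf t(y)$. By convexity, $\mathbf t(\Pi)\subseteq\Rin$.

By \eqref{ll}, there is $y\in\Pi$ with $y_k\le x_k$ and $y_1+y_2=\max\{H(X)-D,0\}$. Constraints \eqref{o1}--\eqref{o3} give
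\[
y_k+r_k\le R_k,\qquad \ell_k\le L_k+\kappa_k,\qquad y_k\le I(X;V_k|Z)+I(Z;V_k)\le L_k+I(Y_k;Z).
\]
Hence $\mathbf t(y)\le(R_1,R_2,L_1+g_1,L_2+g_2,D)$ coordinatewise. Taking closures proves the implication.

By \eqref{simple} with $e_1=e_2=1$, the region \eqref{exact} is the part of $\Rin$ obtained with $V_k=U_k$. This part is also convex and preserved under increasing coordinates. If $\kappa_1=\kappa_2=0$, the argument above uses only this part, which therefore equals $\cR$.

Finally, \eqref{exact} depends only on the seven numbers $r_1,r_2,i_1,i_2,\ell_1,\ell_2,i_{12}$. For each value of $Q$, apply the support lemma \cite[Appendix C]{gk} to $U_1$ and then to $U_2$, preserving $P_{Y_k}$ and $r_k,i_k,\ell_k,i_{12}$. This gives $|\mathcal U_k|\le|\mathcal Y_k|+3$. Carath\'eodory's theorem then gives $|\mathcal Q|\le8$.\qed

\section{A Necessary Condition for the Inner Bound}
Fix a source $P$. In the finite case, a source is \emph{close} to $P$ if it is close in total variation. In the Gaussian case, $P$ has $\sigma_1=\sigma_2=0$, and close sources have the same $s$ and small $\sigma_1,\sigma_2$.

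Put $\rho(D)=H(X)-D$ for log-loss, with $h(X)$ in the Gaussian case, and $\rho(D)=\frac12\log(1/D)$ for quadratic distortion. The distortion constraint implies $i_{12}\ge\rho(D)$. For $\gamma\in(0,1)$ and $V-X-Z$, define
\[
\Psi=\sup_V\{I(Z;V)-\gamma I(X;V)\},\qquad \Delta(V)=\Psi-I(Z;V)+\gamma I(X;V)\ge0.
\]

\begin{Definition}
The number $\gamma$ is \emph{rigid} if for each $\eta>0$ there is $\Delta_0>0$ with the following property. Whenever $V_1,V_2,Z$ are independent given $X$ and $\Delta(V_1)\le\Delta_0$, we have $I(V_2;Z)\le I(V_2;V_1)+\eta$.
\end{Definition}

\begin{Lemma}\label{lem:obs}
Let $\gamma$ be rigid and let $\Delta(U)=0$. Suppose that $\mathbf r=(R_1,R_2,L_1,L_2,D)$ satisfies
\[
R_2=\rho(D)-I(X;U),\qquad L_1=I(X;U|Z),\qquad L_2<R_2.
\]
Then there is $\delta>0$ such that $\mathbf r+\delta\mathbf 1\notin\Rin$ for $P$ and for all sufficiently close sources.
\end{Lemma}
\begin{proof}
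Fix $\eta=(R_2-L_2)/3$, the corresponding $\Delta_0$, and $M=\max\{1/(1-\gamma),I(X;Z)/\Delta_0\}$. By separating the cases $\Delta(V_1)\le\Delta_0$ and $\Delta(V_1)>\Delta_0$, we get
\begin{align}
I(V_2;Z)-I(V_1;V_2)\le\eta+M\big[\Psi-I(Z;V_1)+\gamma I(X;V_1)\big]\label{lin}
\end{align}
whenever $V_1,V_2,Z$ are independent given $X$.

For close sources, \eqref{lin} holds with $2\eta$ in place of $\eta$ and with the same constants $M,\Psi$. In the Gaussian case this is immediate, since $P_{XZ}$ does not change. In the finite case, use $I(V_1;V_2)=I(X;V_1)+I(X;V_2)-I(X;V_1,V_2)$ to write every term through entropies and conditional entropies of $X$ or $Z$. Compare the two sources with the same channels $P_{V_k|X}$. These entropies are continuous in total variation, with a modulus that depends only on $|\mathcal X|$ and $|\mathcal Z|$.

Now let $(R_1',R_2',L_1',L_2',D')$ satisfy the constraints of Theorem \ref{th:in} for such a source. All information terms are finite by \eqref{in1}. Put $z=I(Z;V_1|Q)$. We have
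\[
I(X;U_1|U_2,Q)+I(V_1;U_2|Q)\ge I(V_1;X,U_2|Q)=I(X;V_1|Q).
\]
Thus \eqref{in2} gives $I(X;V_1|Q)\le L_1'+z$. Average the perturbed form of \eqref{lin} over $Q$ and insert it in \eqref{in3}. This yields
\[
L_1'+L_2'\ge\rho(D')-2\eta-M(\Psi+\gamma L_1')+\big(M(1-\gamma)-1\big)z.
\]
The coefficient of $z$ is nonnegative, and \eqref{in4} gives $z\ge\rho(D')-R_2'-L_1'$. Therefore
\begin{align}
L_2'\ge R_2'-2\eta-M\big[\Psi+L_1'-(1-\gamma)(\rho(D')-R_2')\big].\label{nec}
\end{align}
This inequality extends to the closure $\Rin$. At $\mathbf r$ and $P$, the bracket equals $\Delta(U)=0$, so \eqref{nec} fails by the margin $\eta$. Both sides are continuous in the tuple and the source, which proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{th:disc}}\label{app:disc}
We use the theorem of El Gamal and Cover \cite{egc}. Consider a finite memoryless source, bounded distortion measures $d_0,d_1,d_2$, and a test channel $P_{\hat X_0\hat X_1\hat X_2|X}$. Suppose that
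\begin{align}
R_k\ge I(X;\hat X_k),\qquad R_1+R_2\ge I(X;\hat X_0,\hat X_1,\hat X_2)+I(\hat X_1;\hat X_2).\label{egc}
\end{align}
Then, for every $\delta>0$, there are functions $J_1,J_2$ of $X^n$ with rates at most $R_k+\delta$ that have the following property. From $J_k$ one can attain distortion $\E[d_k(X,\hat X_k)]+\delta$, and from both one can attain $\E[d_0(X,\hat X_0)]+\delta$.

Write $G$ for the matrix $P_{Z|X}$, restricted to the support of $P_X$, and write $\pi_v=P_{X|V=v}$ for posteriors.

\begin{Lemma}\label{lem:md}
Let $P$ be as in Theorem \ref{th:disc}, and let $\theta\in(0,1)$. Let $U-X-Z$, where $U$ is finite and $\pi_u\ge\theta P_X$ for all $u$. Then
\begin{align}
\mathbf r=\big(I(X;U),\ H(X|U),\ I(X;U|Z),\ H(X|U)-\theta I(X;Z),\ 0\big)\label{point}
\end{align}
is achievable under log-loss. For each $\delta>0$, the tuple $\mathbf r+\delta\mathbf 1$ is achievable for all sufficiently close sources.
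\end{Lemma}
\begin{proof}
Realize $(U,X)$ as follows. Draw $U$, and toss an independent coin with heads probability $\theta$. On heads, draw $X\sim P_X$ independently of $U$ and set $V=X$. On tails, draw $X\sim(\pi_U-\theta P_X)/(1-\theta)$ and let $V$ be an erasure symbol. Finally draw $Z$ from $X$. Then $V$ is independent of $U$. The coin is independent of $X$, so $I(Z;V)=\theta I(X;Z)$.

Take $(\hat X_0,\hat X_1,\hat X_2)=(X,U,V)$. The rates in \eqref{point} satisfy \eqref{egc}, because their sum is $H(X)$ and $I(X;V)\le I(X;V|U)\le H(X|U)$. Let $d_0$ be Hamming distortion, and let
\[
d_k(x,a)=-\sum_zG(z|x)\log P_{Z|\hat X_k}(z|a),
\]
which is bounded since $G$ is positive. Both agents recover $X^n$ and run the same multiple-description encoder. Agent $k$ sends $J_k$. Bounding entropy by cross-entropy gives
\[
H(Z^n|J_k)\le\sum_t\E[d_k(X_t,\hat X_{k,t})]\le n\big(H(Z|\hat X_k)+\delta\big).
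\]
Hence $I(X^n;J_k|Z^n)=H(J_k)-I(Z^n;J_k)\le n(R_k-I(Z;\hat X_k)+2\delta)$. These are the leakage rates in \eqref{point}.

The decoder puts mass $1-\delta$ on its estimate of $X_t$ and spreads mass $\delta$ uniformly on $\mathcal X$. Its average log-loss is at most $-\log(1-\delta)+\delta\log(|\mathcal X|/\delta)$, which tends to zero.

For the last claim, fix one code whose performance is at most $\mathbf r+\frac\delta2\mathbf 1$, and define its encoders arbitrarily on inputs of probability zero. Its leakages and its bounded distortion are continuous in the source. Repeating this code on successive blocks achieves $\mathbf r+\delta\mathbf 1$ for close sources.
\end{proof}

\noindent\emph{i) Small $\gamma$ Is Rigid:} The mutual information across $G$ is a continuous function of the input law. Since the rows are distinct, it vanishes only at point masses. So for each $\epsilon>0$ it is at least some $c_\epsilon>0$ on the set $\{\pi:\max_x\pi(x)\le1-\epsilon\}$. The most likely value $\bar X$ of $X$ given $V_1$ therefore satisfies
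\[
\Pr[\bar X\ne X]\le\epsilon+I(X;Z|V_1)/c_\epsilon.
\]
It follows that there is $\eta_0>0$ with the following property. If $I(X;Z|V_1)\le\eta_0$, the matrix $B=P_{\bar X|X}$ is so close to the identity that $B^{-1}G$ exists and has positive entries. Its rows sum to one, so it is a channel. Passing $\bar X$ through this channel gives $Z'$ with $P_{Z'|X}=G$. Thus $I(V_2;Z)=I(V_2;Z')\le I(V_2;V_1)$.

The choice $V=X$ shows that $\Psi\ge I(X;Z)-\gamma H(X)$. Hence $I(X;Z|V_1)\le\Delta(V_1)+\gamma H(X)$. Consequently $\gamma=\min\{1/2,\eta_0/(2H(X))\}$ is rigid, with $\Delta_0=\eta_0/2$.

\medskip\noindent\emph{ii) An Optimizer Has Positive Posteriors:} As in \cite{ww}, write
\begin{align}
\Delta(V)=\text{constant}+\E[\varphi(\pi_V)],\qquad\varphi(\pi)=H(\pi G)-\gamma H(\pi).\label{phi}
\end{align}
By the support lemma and compactness, some finite $U$ has $\Delta(U)=0$. Discard its values of probability zero. Suppose that $\pi_u(x)=0$ for some $u$ and some $x$ in the support of $P_X$. Replace each $\pi_u$ by $(1-t)\pi_u+tP_X$, which preserves the mean $P_X$. Since $G$ is positive, $\E[H(\pi_UG)]$ changes by $O(t)$. Meanwhile $\E[H(\pi_U)]$ increases by at least $ct\log(1/t)-O(t)$ for some $c>0$. For small $t$ this makes $\Delta$ negative, which is impossible.

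Thus $\pi_u\ge\theta P_X$ for some $\theta\in(0,1)$ and all $u$. Since $I(X;Z)>0$, Lemmas \ref{lem:obs} and \ref{lem:md} both apply to \eqref{point}. This proves the theorem for $m=1$.

For general $m$, the product source $P^m$ satisfies the same hypotheses. The summed log-loss still gives $i_{12}\ge H(X^m)-D$. It also still tends to zero in Lemma \ref{lem:md}, when the decoder smooths its estimate letter by letter. The same proof therefore applies to $P^m$.\qed

\section{Proof of Theorem \ref{th:unb}}\label{app:unb}
Let $X=Y_1=Y_2$ be uniform on $q$ letters. For $\alpha\in[0,1]$, let $\pi_{x,\alpha}$ be the law that puts mass $\alpha$ on $x$ and spreads mass $1-\alpha$ uniformly on all letters. Denote its entropy by $H_q(\alpha)$. Fix $\beta\in(0,1)$ and let $G(\cdot|x)=\pi_{x,\beta}$.

\begin{Lemma}\label{lem:sym}
Suppose that every minimizer of $\varphi$ in \eqref{phi} has the form $\pi_{x,\alpha}$ with $\beta\le\alpha<1$. Fix one such $\alpha$, and let $U$ be uniform with posteriors $\pi_{u,\alpha}$. Take $R_1=I(X;U)$, $R_2=H_q(\alpha)$, $L_1=I(X;U|Z)$, and $D=0$. Then the inner bound requires $L_2\ge H_q(\alpha)$, while $L_2=H_q(\alpha)-(1-\alpha)I(X;Z)$ is achievable.
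\end{Lemma}
\begin{proof}
Achievability is Lemma \ref{lem:md} with $\theta=1-\alpha$. By symmetry, all posteriors of $U$ minimize $\varphi$. Hence $\Delta(U)=0$ and $\Delta(V)=\E[\varphi(\pi_V)]-\min\varphi$. By Lemma \ref{lem:obs}, it remains to prove rigidity.

Take any sequence with $\Delta(V_1)\to0$. Along a subsequence, $\pi_{V_1}$ converges in law to a random minimizer $\pi_{\xi,a}$ whose mean is uniform. With $\bar a=\E[a]\ge\beta$, this means that $\E[a\,1\{\xi=x\}]=\bar a/q$ for every $x$. Each minimizer has a unique largest entry. The most likely value $\bar X$ of $X$ given $V_1$ therefore satisfies
\[
P_{\bar X|X}(z|x)\to\bar a\,1\{z=x\}+b(z),\qquad b(z)=\E[(1-a)1\{\xi=z\}]\le\frac{(1-\beta)\bar a}{\beta q}.
\]
Pass $\bar X$ through the channel
\[
P_{Z'|\bar X}(z|\bar x)=\frac\beta{\bar a}1\{z=\bar x\}+\frac{1-\beta}q-\frac\beta{\bar a}b(z).
\]
Its entries are nonnegative, and its rows sum to one because $\sum_zb(z)=1-\bar a$. We get $P_{Z'|X}\to G$. Hence, uniformly in $V_2$,
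\[
I(V_2;Z)-I(V_2;V_1)\le I(V_2;Z)-I(V_2;Z')\to0.
\]
No sequence can therefore violate rigidity.
\end{proof}

Let $0<\gamma<\beta$. We first identify the form of the minimizers; compare \cite{ww}. With $b_0=(1-\beta)/q$, we have $\varphi(\pi)=\sum_x\chi(\pi(x))$, where
\[
\chi(t)=\gamma t\log t-(\beta t+b_0)\log(\beta t+b_0).
\]
The sign of $\chi''(t)$ is that of $\gamma b_0-\beta(\beta-\gamma)t$. So $\chi$ is strictly convex up to some $t_0$ and strictly concave beyond it. A minimizer has at most one entry above $t_0$, since two such entries could be moved apart. Its other entries are equal by convexity. It is therefore some $\pi_{x,\alpha}$ with $\alpha\in[0,1]$.

Take $c=2/(1-\beta)$ and $\gamma=\beta-c/\log q$. As $q\to\infty$, we have $H_q(\alpha)=(1-\alpha)\log q+h_b(\alpha)+o(1)$ uniformly in $\alpha$. Thus, also uniformly,
\begin{align*}
\varphi(\pi_{x,\alpha})&=H_q(\alpha\beta)-\gamma H_q(\alpha)=(1-\beta)\log q+\psi(\alpha)+o(1),\\
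\psi(\alpha)&=h_b(\alpha\beta)-\beta h_b(\alpha)+c(1-\alpha).
\end{align*}
Concavity of $h_b$ gives $\psi\ge2$ on $[0,\beta]$, whereas $\psi(1)\le1$. Also $\min\psi<\psi(1)$, because $\psi'(\alpha)\to+\infty$ as $\alpha\uparrow1$. So for large $q$, every minimizing $\alpha$ lies in $[\beta,1-\epsilon]$, with $\epsilon>0$ independent of $q$.

Lemma \ref{lem:sym} applies, and $I(X;Z)=\beta\log q+O(1)$. The inner bound requires $L_2'\ge(1-\alpha)\log q+O(1)$, while $L_2=(1-\beta)(1-\alpha)\log q+O(1)$ is achievable. Choose $\beta$ with $K(1-\beta)<1$, and then take $q$ large.\qed

\medskip
For the binary example, let $q=2$ and $\beta=1-2p$. Then $H(\pi G)=F(H(\pi))$, where $F$ is increasing and strictly convex on $[0,1]$ by Mrs.\ Gerber's lemma \cite{wz}. Since $F(u)\ge u$ and $F(1)=1$, the slope $\gamma=F'(h_b(p))$ lies in $(0,1)$. For this $\gamma$, the minimizers of $\varphi$ are exactly the two laws $\pi_{x,\beta}$. Lemma \ref{lem:sym} with $\alpha=\beta$ gives the stated values.

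\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}
We use natural logarithms in this appendix.

\medskip\noindent\emph{i) Achievability:} First let $\sigma_1=\sigma_2=0$. Write $X=\hat X_1+\hat X_2+N_0$, where the summands are independent centered Gaussian variables with variances $1-D_1$, $1-D_2$, and $D_0$. Put $\hat X_0=\hat X_1+\hat X_2$. Since $D_1D_2-D_0=(1-D_1)(1-D_2)\ge0$, the stated rates satisfy \eqref{egc}. The El Gamal--Cover theorem also holds for Gaussian sources and test channels under squared error \cite{egc,ozarow}. It gives codes with side distortions $D_k+\delta$ and central distortion $D_0+\delta$.

The maximum-entropy bound gives $h(Z^n|J_k)\le\frac n2\ln\big(2\pi e(1+s(D_k+\delta))\big)$. Hence
\[
H(J_k|Z^n)=H(J_k)-I(Z^n;J_k)\le n(L_k+O(\delta)).
\]
Under log-loss, the decoder outputs the density $\mathcal N(\hat X_{0,t},D_0)$.

Fix one such code, and let the agents send $J_k'=f_k(X^n+\sigma_kN_k^n)$. Each $f_k$ is measurable and has finitely many values. By the Lebesgue density theorem, $\Pr[J_k'\ne J_k]\to0$ as $\sigma_k\to0$. Fano's inequality then gives
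\[
I(X^n;J_k'|Z^n)\le H(J_k|Z^n)+H(J_k'|J_k)=H(J_k|Z^n)+o(1).
\]
The distortion converges by the Cauchy--Schwarz inequality, since there are finitely many reproductions. Repeating the code shows that, for each $\delta>0$, the tuple $\mathbf r+\delta\mathbf 1$ is achievable for all small $\sigma_1,\sigma_2$.

\medskip
Let $U=\sqrt sX+N'$, where $N'$ is a fresh standard Gaussian variable, and let $\gamma=s/(1+2s)$. Then $R_2=\rho(D)-I(X;U)$ and $L_1=I(X;U|Z)$. Also $L_2<R_2$, because $D_2<1$. By Lemma \ref{lem:obs}, it remains to show that $\Delta(U)=0$ and that $\gamma$ is rigid.

\medskip\noindent\emph{ii) Near-Optimal Auxiliary Variables:} Let $I(X;V)<\infty$. For $t\ge0$, put $Z^{(t)}=\sqrt tX+N$ and $m(t)=\E[\operatorname{Var}(X|V,Z^{(t)})]$. We use two identities from \cite{gsv,gwsv}, applied conditionally on $V$ and then averaged:
\[
I(X;Z^{(t)}|V)=\frac12\int_0^tm(u)\,du,\qquad m(t)=m(0)-\int_0^t\E[\operatorname{Var}(X|V,Z^{(u)})^2]\,du.
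\]
Jensen's inequality and $\E[X^4]=3$ give $-3\le m'\le-m^2$ almost everywhere. Also $0<m(t)\le1/(1+t)$, where positivity follows from $I(X;V,Z^{(t)})<\infty$. So $1/m(t)-1-t$ is nonnegative and nondecreasing.

Let $a$ be its value at $t=s$, and put $m_a(t)=1/(1+a+t)$. Then $m\ge m_a$ on $[0,s]$ and $m\le m_a$ on $[s,\infty)$. This is the single-crossing property of \cite{gwsv}. With $\zeta=\frac12\int_0^s(m-m_a)\,dt\ge0$, we obtain
\[
I(V;Z)=\frac12\ln\frac{(1+a)(1+s)}{1+a+s}-\zeta,\qquad I(V;X)\ge\lim_{t\to\infty}I(V;Z^{(t)})\ge\frac12\ln(1+a)-\zeta.
\]
Consequently,
\[
\gamma I(V;X)-I(V;Z)\ge\phi(a)+(1-\gamma)\zeta,\qquad\phi(a)=\frac12\ln\frac{1+a+s}{1+s}-\frac{1-\gamma}2\ln(1+a).
\]
The derivative $\phi'(a)$ has the sign of $a-s$, and $U$ attains the value $\phi(s)$. Thus $\Delta(U)=0$ and $\Delta(V)\ge\phi(a)-\phi(s)+(1-\gamma)\zeta$.

Now take a sequence with $\Delta(V_1)\to0$. Then $a\to s$ and $\zeta\to0$. On $[0,s]$, the function $m-m_a$ is nonnegative, has derivative at least $-3$, and has integral tending to zero. Its value at $0$ therefore tends to zero. Moreover, $I(V_1;Z)\to I(U;Z)$. Together with $\Delta(V_1)\to0$, these facts give
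\begin{align}
\E[\operatorname{Var}(X|V_1)]\to D_1,\qquad I(X;V_1)\to\tfrac12\ln(1/D_1).\label{lim}
\end{align}

\medskip\noindent\emph{iii) Simulation of Eve's Observation:} Suppose that $\nu$ is generated from $V_1$ and that $\E[(X-\nu)^2]\to D_1$. Then
\begin{align}
\E\big[\mathrm{KL}\big(P_{X|\nu}\,\|\,\mathcal N(\nu,D_1)\big)\big]=I(X;\nu)-\frac12\ln\frac1{D_1}+\frac{\E[(X-\nu)^2]-D_1}{2D_1}\to0,\label{kl}
\end{align}
by \eqref{lim}, data processing, and the nonnegativity of the divergence $\mathrm{KL}$.

Apply \eqref{kl} first to $\mu=\E[X|V_1]$. By Pinsker's inequality, the law of $\mu$ convolved with $\mathcal N(0,D_1)$ tends to $\mathcal N(0,1)$. Dividing characteristic functions shows that $\mu$ converges in law to $\mathcal N(0,1-D_1)$. Also $\E[\mu^2]\to1-D_1$ by \eqref{lim}, so the convergence holds in the quadratic Wasserstein distance. Using fresh randomness, we can therefore generate from $\mu$ a variable $\nu\sim\mathcal N(0,1-D_1)$ with $\E[(\mu-\nu)^2]\to0$.

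Apply \eqref{kl} to this $\nu$. It shows that the law of $(X,\nu)$ tends in total variation to that of $(X,\E[X|Z])$. Thus $Z'=(1+s)\nu/\sqrt s$ has the same marginal law as $Z$, and the total variation distance $\tau$ between $P_{XZ'}$ and $P_{XZ}$ tends to zero.

\medskip\noindent\emph{iv) Rigidity:} Let $V_1,V_2,Z$ be independent given $X$. The laws of $(V_2,Z')$ and $(V_2,Z)$ are within total variation distance $\tau$. Put $f(v,z)=-\ln p_{Z|V_2}(z|v)-\frac12\ln(2\pi)$. The density here is a mixture of Gaussian densities of variance one. Jensen's inequality gives
\[
0\le f(v,z)\le\tfrac12\E[(z-\sqrt sX)^2|V_2=v]\le z^2+s\E[X^2|V_2=v].
\]
Hence $\E[f^2]\le12(1+s)^2$ under both laws. We now use data processing, $h(Z')=h(Z)$, the cross-entropy bound, and the Cauchy--Schwarz inequality:
\[
I(V_2;Z)-I(V_2;V_1)\le h(Z'|V_2)-h(Z|V_2)\le\E[f(V_2,Z')]-\E[f(V_2,Z)]\le(1+s)\sqrt{12\tau}.
\]
The last expression tends to zero and does not depend on $V_2$. So $\gamma$ is rigid, which completes the proof.\qed

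\end{document}
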